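# Typical Linear Causal Models With Latent Mediators Are Identifiable, but Their Canonicalizations Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structural equation models given by a random directed acyclic graph on $n$ nodes, of which a random subset is observed. We show that, with high probability, all semi-direct effects are rational functions of the observed covariance matrix. Up to scale, so are almost all direct effects between latent variables. For any fixed proportion of observed nodes, this holds for all edge probabilities between $(\log n)^{13}/n$ and $(\log n)^{-13}$, and it fails at $c/n$ and at constant edge probability. For suitable densities, $n^{4/5+o(1)}$ observed nodes suffice. On the same graphs, the canonical model is not identifiable, and the latent-subgraph criterion certifies only a vanishing fraction of the nodes. The proof rests on a new graphical criterion that can be checked in polynomial time.

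## 1 Introduction

A causal effect can be estimated from observational data only if it is identifiable, that is, determined by the distribution of the observed variables. In linear models, identifiability is usually examined after simplifying the latent structure. The latent variables are either absorbed into correlated errors (Foygel et al., 2012) or turned into independent sources, which gives the *canonical model* (Hoyer et al., 2008). Sturma and Drton (2025) introduced the *latent-subgraph criterion* (LSC), which needs no such simplification. They also gave examples in which passing to the canonical model changes identifiability. In this paper, we ask whether such examples are the exception or the rule.

Let $G=(V,D)$ be a directed graph on $V=\{1,\dots,n\}$ in which every edge $i\to j$ has $i<j$. The nodes are split as $V=\mathcal O\sqcup\mathcal L$ into observed and latent nodes. The model is $X=\Lambda^\top X+\varepsilon$, where $\Lambda=(\lambda_{ij})$ is supported on $D$ and the errors are independent with variances $\phi_i>0$. Given $G$ and the covariance matrix $\Sigma$ of $X_{\mathcal O}$, we wish to recover the *semi-direct effects*
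$$\overline\Lambda=\Lambda_{\mathcal O,\mathcal O}+\Lambda_{\mathcal O,\mathcal L}(I-\Lambda_{\mathcal L,\mathcal L})^{-1}\Lambda_{\mathcal L,\mathcal O},$$
which are sums over directed paths whose interior nodes are latent. The graph is *rationally identifiable* if $\overline\Lambda$ is generically a rational function of $\Sigma$.

Let $G(n,p,\beta)$ be the random graph in which, independently, each edge $i\to j$ with $i<j$ is present with probability $p$ and each node is observed with probability $\beta$. Sturma and Drton (2025, Tables 1 and 2) simulate this model with $15$ nodes, exactly $10$ of them observed. As $p$ grows from $0.15$ to $0.45$, the share of graphs certified by the LSC drops from 85% to 11%. The verdicts on a graph and on its canonicalization differ in only 146 of 7000 cases. This suggests that identifiability requires sparsity and that canonicalization is mostly harmless.

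Large graphs behave differently. Suppose that $\beta$ is bounded away from $1$ and that
$$\frac{(\log n)^{12}}{\beta^2 n}\le p\le\frac{\beta^3}{(\log n)^{12}}.\tag{1.1}$$
Our main result is that the following statements hold with probability tending to one.

- The graph is rationally identifiable. Up to the scale of the latent variables, so are all but a vanishing fraction of the edge coefficients (Theorem 4.1).
- Its canonicalization is not identifiable, and the LSC certifies no node beyond the first $n/\log n$ (Theorem 5.2).

The range (1.1) includes graphs with $n^{2-o(1)}$ edges in which 99% of the nodes are latent. It also includes graphs with about $n^{4/5}(\log n)^5$ observed nodes. For fixed $\beta$, neither end can be extended by more than logarithmic factors, and the probability of identifiability is not monotone in $p$ (Theorem 5.3).

In these graphs, a typical observed node has almost all earlier observed nodes as semi-direct parents, which leaves too few instruments. However, most of its semi-direct effects are already determined by effects on earlier nodes.

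**Example 1.1.** Let $n=6$ and $\mathcal L=\{3\}$, with edges $1\to3$, $2\to3$, $2\to5$, $3\to4$, $3\to5$, $3\to6$ and $5\to6$. Node $6$ has three semi-direct parents, and the LSC fails for it. But the effects of nodes $1$ and $2$ pass through node $3$, so their ratio is visible at node $4$. Two instruments are then enough:
$$\lambda_{56}=\frac{\sigma_{14}\sigma_{26}-\sigma_{24}\sigma_{16}}{\sigma_{14}\sigma_{25}-\sigma_{24}\sigma_{15}}.$$

Our *pivot criterion* turns this observation into a recursion that solves, at each observed node, only for the effects that are new there. The recursion needs the covariances between the instruments and the earliest latent variables as input. We obtain these by intersecting tangent spaces of the model, which are themselves determined by $\Sigma$. A dimension count shows that the remaining ambiguity shrinks geometrically along the graph.

The formula in Example 1.1 is an instance of the model-implied instruments of Bollen (1996), which Ankan et al. (2023) treat graphically. Dong et al. (2024) identify all coefficients under assumptions on pure children, which we do not make. The criteria of Barber et al. (2022) and Hochsprung et al. (2026) concern canonical models. By Theorem 5.2, no criterion for that class can certify the canonicalizations of our graphs. The use of tangent spaces to prove generic uniqueness is familiar from rigidity theory and tensor decomposition (Connelly, 2005; Chiantini and Ottaviani, 2012). Intersections of subspaces play a similar role in dictionary learning (Aharon et al., 2006). The step from total effects to edge coefficients is due to Hendrickx et al. (2019). We know of no earlier asymptotic result on the identifiability of semi-direct effects.

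Section 2 collects the tools we need. Section 3 presents the pivot criterion, and Section 4 verifies it for random graphs. Section 5 contains the negative results. Appendix A proves the criterion, and Appendix B proves the remaining lemmas.

## 2 Preliminaries

### 2.1 Total Effects and Rescaling

Let $T=(I-\Lambda)^{-1}$ be the matrix of total effects, and let $\Phi=\operatorname{diag}(\phi_i)$. The covariance matrix of $X$ is $\Gamma=T^\top\Phi T$, and $\Sigma=\Gamma_{\mathcal O,\mathcal O}$. By the Schur complement formula, $T_{\mathcal O,\mathcal O}=(I-\overline\Lambda)^{-1}$.

We regard the parameters as indeterminates. Let $\mathbb F=\mathbb R(\lambda,\phi)$, and let $\mathbb K=\mathbb R(\Sigma)$ be the subfield generated by the observed covariances. An element of $\mathbb F$ is *rationally identifiable* if it lies in $\mathbb K$.

A *rescaling* is given by an invertible diagonal matrix $g$ over $\mathbb F$ with $g_{vv}=1$ for $v\in\mathcal O$. It replaces $(\Lambda,T,\Phi,\Gamma)$ by $(g^{-1}\Lambda g,\ g^{-1}Tg,\ g\Phi g,\ g\Gamma g)$. This changes the units of the latent variables. It preserves $\Sigma$, $\overline\Lambda$ and the ranks of all submatrices.

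### 2.2 Paths and Treks

We write $\operatorname{pa}(v)$ and $\operatorname{ch}(v)$ for the parents and children of $v$. Paths are directed and may consist of a single node, so every node is its own descendant. Intervals are sets of consecutive nodes.

A *trek* from $a$ to $b$ is a pair of paths with a common source, the left one ending in $a$ and the right one in $b$. A system of treks has *no sided intersection* if its left paths are vertex-disjoint and its right paths are vertex-disjoint. We use two rank formulas from Sullivant et al. (2010, Section 3).

- The rank of $T_{A,B}$ is the maximal number of vertex-disjoint paths from $A$ to $B$.
- The rank of $\Gamma_{A,B}$ is the maximal size of a system of treks from $A$ to $B$ with no sided intersection.

### 2.3 Fields and Tangent Spaces

Let $\mathbb R\subseteq K\subseteq\mathbb F$ be a field. Since the characteristic is zero, an element lies in $K$ if it is fixed by every automorphism of the algebraic closure $\overline{\mathbb F}$ that fixes $K$ pointwise.

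For $s\in\mathbb F^r$, define
$$U(s/K)=\{\partial s:\ \partial \text{ is a derivation of }\mathbb F\text{ that vanishes on }K\}.$$
By the extension theorem for derivations (Lang, 2002, Chapter VIII, §5), this is the set of $u\in\mathbb F^r$ with $\nabla q(s)\cdot u=0$ for all polynomials $q$ over $K$ that vanish at $s$. It is therefore a subspace defined by linear equations with coefficients in $K(s)$, and its dimension is $\operatorname{trdeg}(K(s)/K)$.

## 3 Pivot Criterion

Fix a number $m<n$. We call the nodes in $E=\{1,\dots,m\}$ *early* and the others *late*, and we put
$$Y=\mathcal O\cap E,\qquad H=\mathcal L\cap E,\qquad W=\mathcal O\setminus E.$$
The nodes in $Y$ serve as instruments. A set $P\subseteq V$ is *instrumented* if there is a system of treks with no sided intersection from a subset of $Y$ onto $P$. Equivalently, the vectors $s_i=\Gamma_{Y,i}$, $i\in P$, are linearly independent.

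Let $f(j)$ be the smallest observed descendant of $j$, with $f(j)=\infty$ if there is none. For $w\in W$, let $F(w)$ be the set of late nodes $j$ with $f(j)=w$.

**Definition 3.1 (Pivot sets).** Let $\rho_i(t)$ be the maximal number of vertex-disjoint paths from the late children of $i$ to $\mathcal O\cap[1,t]$. The *pivot set* of $w\in W$ is
$$P(w)=\{i\in V:\rho_i(w)>\rho_i(w-1)\}\setminus F(w).$$

Informally, $i$ is in $P(w)$ if $w$ responds to a combination of the coefficients leaving $i$ that is invisible at earlier nodes of $W$. The nodes in $F(w)$ are removed because their effect on $w$ will fix their scale. Every early parent of $w$ lies in $P(w)$, since the trivial path at $w$ extends any path system that ends before $w$.

**Definition 3.2 (Isolation).** An interval $\mathcal I$ of late nodes *isolates* $h\in H$ if $h$ has an observed child $w_0\in\mathcal I$ with the following property. For every $i\in P(w_0)\setminus\{h\}$, there is an observed child $w\in\mathcal I$ of $h$ such that $i\notin P(w)$ and $P(w_0)\cup P(w)$ is instrumented.

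**Definition 3.3 (Pivot criterion).** Let $\Delta=\max_{w\in W}|\operatorname{pa}(w)\cap H|$. The graph satisfies the *pivot criterion* at $m$ if

1. $P(w)$ is instrumented for every $w\in W$;
2. for every early node $v$, either $\operatorname{pa}(v)\cup\{v\}$ is instrumented, or $\operatorname{pa}(v)$ is instrumented by treks that start in $Y\cap[1,v)$;
3. either $H=\emptyset$, or there are at least $1+2(\Delta+1)\log m$ disjoint intervals, each of which isolates every $h\in H$.

**Theorem 3.4.** *If $G$ satisfies the pivot criterion at some $m$, then there is a rescaling after which all entries of $T_{V,\mathcal O}$ are rationally identifiable. In particular, $G$ is rationally identifiable.*

The proof is in Appendix A.

**Example 3.5.** In Example 1.1, take $m=2$. Then $H=\emptyset$ and
$$P(4)=\{1,2\},\qquad P(5)=\{2,3\},\qquad P(6)=\{3,5\}.$$
These sets are instrumented by the trek systems $\{1,\ 2\}$, $\{2,\ 1\to3\}$ and $\{1\to3,\ 2\to5\}$. The early nodes have no parents, so the criterion holds.

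**Remark 3.6.** For a given topological order, the criterion can be checked in polynomial time. Maximum flow computations yield the numbers $\rho_i(t)$ and decide whether a set is instrumented. Isolation is preserved when an interval grows, so a greedy scan from left to right finds the largest number of intervals for Condition 3.

## 4 Random Graphs

**Theorem 4.1.** *Fix $\beta_0<1$, and let $\beta\le\beta_0$ and $p$ depend on $n$ and satisfy (1.1). With probability tending to one, $G(n,p,\beta)$ satisfies the pivot criterion and is thus rationally identifiable. Moreover, after a rescaling, all entries of $T_{V,\mathcal O}$ and all coefficients $\lambda_{ij}$ with $j\le n-n/\log n$ are rationally identifiable.*

### 4.1 Conventions

We assume that $n$ is large and set
$$\ell=\lfloor(\log n)^{12/11}\rfloor,\quad b=\lceil \ell/p\rceil,\quad k=(\ell+2)b,\quad m=\lfloor\beta n/\ell^4\rfloor,\quad \pi=p\ell^6/\beta.$$
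By (1.1), we have $\ell^{11}/(\beta^2n)\le p\le\beta^3/\ell^{11}$. Hence
$$pk\le2\ell^2,\quad k\le 2\beta^2n/\ell^9,\quad \beta b\ge\ell^{12},\quad p\beta m\ge\ell^7/2,\quad \pi\le\beta^2/\ell^5.\tag{4.1}$$
In particular, $pn\le\pi n=o(\beta m)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell)}$, where implied constants depend only on $\beta_0$. Since $\ell/\log n\to\infty$, polynomially many such events hold simultaneously w.o.p. By Chernoff's bounds, a binomial variable with mean $\mu$ is at most $2\mu+\ell$ w.o.p., and it is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $\alpha=(1-\beta_0)/2$. W.o.p., in every interval of length at least $\ell/\beta$, at least a fraction $\beta/2$ of the nodes is observed and at least a fraction $\alpha$ is latent. We fix a split $\mathcal O\sqcup\mathcal L$ with this property, so that only the edges are random.

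We often reveal the edges in stages. When we invoke an earlier lemma at some stage, we use only consequences that are determined by the edges revealed so far, and we discard the outcomes in which they fail.

### 4.2 Pivot Sets Are Small

The next three lemmas are proved in Appendix B.

**Lemma 4.2.** *Let $\gamma=\alpha/16$. The following hold w.o.p.*

*(a) Let $r\ge b$ and $t\ge\ell r$ be integers, let $\emptyset\ne B\subseteq(t,n]$, and let $Q\subseteq V$ satisfy $|Q|\le\min\{|B|,\gamma r\}$. Then at least $\gamma r$ nodes of $(t-\ell r,t]$ start a path to $B$ whose nodes, apart from the last, are latent and not in $Q$.*

*(b) For every $v\in\mathcal O$ and $u\le v-k$, there is a path from $u$ to $v$ whose interior nodes are latent.*

*(c) Any two disjoint sets of $k$ nodes are joined by an edge.*

**Lemma 4.3.** *W.o.p., $|F(w)|\le\nu:=200\ell^3/\beta$ for all $w\in W$.*

**Lemma 4.4.** *W.o.p., the following holds for all $i\in V$ and $t\le n+1$. In every linear relation among the rows of $T_{\operatorname{ch}(i),\,\mathcal O\cap[1,t)}$, the rows indexed by $j\le t-k$ have coefficient zero.*

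For $w\in W$, let $J_w$ be the set of late nodes in $(w-k,w]$. Let $\widetilde P(w)$ be the set of nodes that have a child $j\in J_w$ with $f(j)=w$, or two children $j,j'\in J_w$ with $f(j)=f(j')<w$. This set depends only on the edges with head in $J_w$.

Suppose that we have revealed the edges leaving $J_w\cap(i,n]$, but not the edges from $i$ to $J_w$. Under the bound of Lemma 4.3, the conditional probability satisfies
$$\Pr\big(i\in\widetilde P(w)\big)\le 2p\nu+p^2k\nu\le\pi.\tag{4.2}$$
One term $p\nu$ is not needed here. We include it so that (4.2) remains valid when we also condition on the presence of one edge $i\to j$ with $f(j)\neq w$.

**Lemma 4.5.** *W.o.p., $P(w)\subseteq\widetilde P(w)$ and $|\widetilde P(w)\cap\mathcal I|\le2\pi|\mathcal I|+\ell$ for all $w\in W$ and all intervals $\mathcal I$.*

*Proof.* Let $i\in P(w)$. Some combination $\sum_j c_jT_{j,\mathcal O}$ over the late children of $i$ vanishes at all observed nodes before $w$, but not at $w$. We may omit the terms with $f(j)>w$. By Lemma 4.4, the remaining $j$ with $c_j\neq0$ lie in $J_w$. The first nonzero entry of $T_{j,\mathcal O}$ is at $f(j)$. So the smallest value of $f$ among these $j$ either equals $w$ or is attained twice. Hence $i\in\widetilde P(w)$.

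For the second claim, reveal the edges leaving $n,n-1,\dots,1$ in this order, and use (4.2) to compare with a binomial variable. ∎

### 4.3 Proof of Theorem 4.1

A set $P$ is instrumented if the nodes of $P\setminus Y$ can be matched to distinct neighbours in $Y\setminus P$. Indeed, the matching edges and the trivial treks at $P\cap Y$ are vertex-disjoint treks.

Let $Y_0=Y\cap[1,m/2]$ and $Y_1=Y\setminus Y_0$. Both sets have at least $\beta m/5$ elements. Suppose that $|P|=o(\beta m)$ and that the edges between a node $i\in P\setminus Y$ and one of these sets have not been revealed. Then $i$ has a still unmatched neighbour in that set outside $P$, except with probability $e^{-p\beta m/10}$. Thus such nodes can be *matched greedily* w.o.p.

**Condition 1.** We show more, namely that w.o.p. the set
$$P=\big(\widetilde P(w)\cup\widetilde P(w')\big)\setminus\big(F(w)\cup F(w')\big)\tag{4.3}$$
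is instrumented for all $w,w'\in W$. Condition 1 follows by taking $w=w'$.

Let $J=J_w\cup J_{w'}$. By Lemma 4.5 and (4.1), we have $|P|=o(\beta m)$ and $p|P\cap J|=O(p\ell^8/\beta)=o(1)$. First reveal the edges between late nodes, which determine $P\cap J$. Then reveal the edges from $E$ to $J$, which determine the rest of $P$.

Let $i\in P\cap J$, so that $f(i)\notin\{w,w'\}$. Call $y\in Y$ *suitable* for $i$ if $i$ is its only child in $P\cap J$ and $y\notin P$. Given the edges between late nodes, these events are independent over $y$. By (4.2), each has probability at least
$$p\,(1-2\pi-p|P\cap J|)\ge p/2.$$
So w.o.p. every $i\in P\cap J$ has a suitable parent, and these parents are distinct. No edge between $Y$ and $P\setminus(Y\cup J)$ has been revealed, so the remaining nodes can be matched greedily.

**Condition 2.** Reveal the edges into an early node $v$. W.o.p., $|\operatorname{pa}(v)|=o(\beta m)$. If $v\le m/2$, match the latent nodes of $\operatorname{pa}(v)\cup\{v\}$ greedily into $Y_1$. If $v>m/2$, match the latent nodes of $\operatorname{pa}(v)$ greedily into $Y_0$. In the second case, all treks start before $v$.

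**Condition 3.** Let $q=\lceil k/\beta\rceil$. By (4.1), the late nodes contain at least $pm\ell/25$ disjoint intervals of length $(2\ell+1)q$. W.o.p., $\Delta\le3pm$, so only $O(pm\log n)=o(pm\ell)$ intervals are needed. It therefore suffices to show that a given interval of this length isolates a given $h\in H$ w.o.p.

Split the interval into blocks of length $q$, numbered $0,\dots,2\ell$, and reveal the edges leaving $h$. W.o.p., $h$ has an observed child $w_r$ in block $2r$ for each $r=0,\dots,\ell$. The sets $J_{w_1},\dots,J_{w_\ell}$ are disjoint and lie after $w_0$. Next reveal all edges with head at most $w_0$ and all edges with tail after $w_0$.

Fix $i<w_0$ with $i\ne h$. The set $F(w_0)\cup\{i\}$ is now known, but its edges into $J_{w_1},\dots,J_{w_\ell}$ are not. The events
$$\widetilde P(w_r)\cap\big(F(w_0)\cup\{i\}\big)\neq\emptyset,\qquad r=1,\dots,\ell,$$
are thus conditionally independent, each with probability at most $(\nu+1)\pi\le1/2$. So w.o.p. there is an $r$ such that $P(w_r)$ avoids $F(w_0)\cup\{i\}$. Moreover, $P(w_0)$ avoids $F(w_r)$, since its elements are ancestors of $w_0$. Hence $P(w_0)\cup P(w_r)$ is contained in a set of the form (4.3) and is instrumented. This proves Condition 3.

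**Edge coefficients.** By Theorem 3.4, the rescaled matrix $T_{V,\mathcal O}$ has entries in $\mathbb K$. The coefficients of the edges leaving $i$ solve
$$T_{i,\mathcal O}=I_{i,\mathcal O}+\sum_{j\in\operatorname{ch}(i)}\lambda_{ij}T_{j,\mathcal O},$$
so this linear system also has a solution over $\mathbb K$. By Lemma 4.4 with $t=n+1$, all solutions agree in the coordinates $j\le n+1-k$. These coordinates therefore lie in $\mathbb K$. Since $k\le n/\log n$, the proof is complete. ∎

## 5 The Canonical Model

The canonicalization $G_{\mathrm{can}}$ has the same nodes as $G$. It has an edge $u\to v$ whenever $v$ is observed and $G$ contains a nontrivial path from $u$ to $v$ whose interior nodes are latent. The following obstruction applies to canonical and noncanonical graphs alike, and is proved in Appendix B.

**Lemma 5.1.** *Let $v$ be the largest observed node, and let $\mathcal O'=\mathcal O\setminus\{v\}$. Let $N$ be the set of nodes outside $f^{-1}(v)$ that have a child in $f^{-1}(v)$. Suppose that there are more than $|\mathcal O'\setminus N|$ vertex-disjoint edges from $N\cap\mathcal L$ to $\mathcal O'$. Then, for generic parameters, infinitely many matrices $\overline\Lambda$ are compatible with the same $\Sigma$.*

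We also recall what we need about the LSC (Sturma and Drton, 2025, Definition 3.4 and Algorithm 1). Let $\overline{\operatorname{pa}}(v)$ be the set of observed parents of $v$ in $G_{\mathrm{can}}$. The LSC certifies the observed nodes one at a time. To certify $v$, it requires sets $Y',Z\subseteq\mathcal O\setminus\{v\}$ and $H_1,H_2\subseteq\mathcal L$ with the following properties, among others.

- $|Y'|=|\overline{\operatorname{pa}}(v)|+|Z|$ and $|Z|=|H_1|+|H_2|$.
- The nodes in $Z$ are already certified, and $Z\cap\overline{\operatorname{pa}}(v)=\emptyset$.
- Every trek from $Y'$ to $Z\cup\{v\}$ whose edges all have latent tails meets $H_1\cup H_2$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, the following hold with probability tending to one.*

*(a) The canonicalization of $G(n,p,\beta)$ satisfies the hypothesis of Lemma 5.1. In particular, it is not rationally identifiable.*

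*(b) In $G(n,p,\beta)$, the LSC certifies no node $v>n/\log n$.*

*Proof.* (a) We use Lemma 4.2(b). In $G_{\mathrm{can}}$, every observed node $u\le v-k$ lies in $N$, so $|\mathcal O'\setminus N|\le k$. Moreover, every latent node in $[1,n/4]$ points to every observed node in $(n/2,n]$. These latent nodes lie in $N$ and provide $\Omega(\beta n)$ vertex-disjoint edges to $\mathcal O'$, whereas $k=o(\beta n)$.

(b) Suppose that some node larger than $n/\ell$ is certified, and let $v$ be the first such node to be certified. All nodes of $Z$ are then smaller than $v$. Lemma 4.2(b) gives $Z\subseteq(v-k,v)$ and $|Y'|\ge\beta n/(4\ell)$.

Apply Lemma 4.2(a) with $B=Z\cup\{v\}$, $Q=H_1\cup H_2$, $r=\ell k$ and $t=\ell^2k$. We obtain at least $k$ latent nodes in $[1,t]$ that reach $Z\cup\{v\}$ along latent nodes outside $Q$. By (4.1), the set $Y'\setminus[1,t]$ also has at least $k$ elements. By Lemma 4.2(c), one of these latent nodes has a child in $Y'$. The resulting trek violates the third property. ∎

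**Theorem 5.3.** *Fix $\beta\in(0,1)$. If $np\to0$, then $G(n,p,\beta)$ is rationally identifiable with probability tending to one. If $p=c/n$ for a constant $c>0$, or if $p\in(0,1)$ is constant, then the probability of rational identifiability has limit superior less than one.*

*Proof.* If $np\to0$, the expected number of cycles in the underlying undirected graph tends to zero. In a forest, a node $u\in\overline{\operatorname{pa}}(v)$ cannot also be joined to $v$ by a trek whose edges have latent tails, since such a trek uses no edge leaving $u$. Acyclic graphs without such pairs are rationally identifiable (Sturma and Drton, 2025, Corollary 3.9).

If $p=c/n$, the number of components that are triangles is asymptotically Poisson with mean $c^3e^{-3c}/6$ (Erdős and Rényi, 1960). With probability $(1-\beta)\beta^2$, the smallest node of a given triangle is its only latent node. Lemma 5.1 then applies to this component, whose parameters affect only its own block of $\Sigma$.

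Now let $p$ be constant. Put $\eta=\beta(1-\beta)/4$, and fix $r$ with $2(1-p)^r<\eta/2$. With a positive probability that does not depend on $n$, node $n$ is observed and the $r$ preceding nodes are latent parents of $n$. Condition on this event. With probability tending to one, fewer than $\eta n/2$ nodes have no child among these $r$ nodes, so $|\mathcal O'\setminus N|<\eta n/2$. Likewise, at least $\eta n$ latent nodes in $[1,n/2]$ do have such a child, and $(n/2,n)$ contains at least $\eta n$ observed nodes. The edges between these two sets are still unrevealed, so with probability tending to one a greedy matching between them has at least $\eta n/2$ edges. The matched latent nodes lie in $N$, and Lemma 5.1 applies. ∎

## 6 Discussion

In the range (1.1), canonicalization almost always turns an identifiable model into a nonidentifiable one. It discards the fact that many semi-direct effects share the same mediators, and this is the information that the pivot sets retain.

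Our results are asymptotic. We have not optimized the exponent $12$, and (1.1) is nonempty only for very large $n$. The proof shows that identification formulas exist, but it does not bound their degree or their numerical stability.

We also have not located the exact thresholds. For fixed $\beta$, we expect that $np\to\infty$ and $p\to0$ are enough. Identifying almost all of the roughly $pn^2/2$ coefficients up to scale from roughly $\beta^2n^2/2$ covariances requires $p\le(1+o(1))\beta^2$, whereas we assume $p\le\beta^3/(\log n)^{12}$. It is open whether the counting bound is the true limit, and whether $n^{1/2+o(1)}$ observed nodes can suffice.

## Appendix A. Proof of the Pivot Criterion

*Proof of Theorem 3.4.* Each $h\in H$ has a child $w\in W$ by Condition 3. Then $h\in P(w)$, so $s_h\ne0$ by Condition 1. We rescale each $h\in H$ so that one coordinate of $s_h$ equals $1$. We rescale each late latent node $j$ with $f(j)<\infty$ so that $T_{j,f(j)}=1$. Unless stated otherwise, all quantities below are the rescaled ones.

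Let $\Lambda^+$ be obtained from $\Lambda$ by setting the early columns to zero, and put $A=(I-\Lambda^+)^{-1}$. The late rows of $A$ and $T$ coincide. For $w\in W$, our normalization gives
$$A_{jw}\in\{0,1\}\quad\text{for all late $j$ with } f(j)\ge w.\tag{A.1}$$
Let $S=\Gamma_{Y,V}$, and let $S_E$ consist of its early columns. For late $j$, the error $\varepsilon_j$ is uncorrelated with $X_Y$, so $s_j=\sum_i\lambda_{ij}s_i$. Hence
$$S=S_EA_{E,V}.\tag{A.2}$$
For $m\le t\le n$, define the fields
$$\mathbb K_t=\mathbb R\big(s_w:w\in\mathcal O,\ w\le t\big)\subseteq\mathbb K,\qquad \mathbb K_t^*=\mathbb K_t(s_h:h\in H).$$
We proceed in five claims.

**Claim 1.** *Let $w\in W$. Let $C$ be a matrix over $\overline{\mathbb F}$ supported on the edges with late head, and let $A'$ be the image of $A$ under an automorphism of $\overline{\mathbb F}$, possibly the identity. Suppose that $\delta=ACA'$ vanishes in all columns $w'\in W$ with $w'<w$, and in all positions $(j,w)$ occurring in (A.1). Then $x=CA'_{V,w}$ is supported on $P(w)$, and $S_E\delta_{E,w}=Sx$.*

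The last identity follows from (A.2). Since $A$ is invertible, $CA'_{V,w'}=0$ for all $w'\in W$ with $w'<w$.

Suppose that $\rho_i(w)=\rho_i(w-1)$. On the rows indexed by the late children of $i$, column $w$ of $A$ is then a linear combination of the columns $w'\in W$ with $w'<w$. The same holds for $A'$, so $x_i=0$.

Suppose instead that $i\in F(w)$. From $x=(I-\Lambda^+)\delta_{V,w}$, we get $x_i=\delta_{iw}-\sum_j\lambda_{ij}\delta_{jw}$. Every child $j$ of $i$ has $f(j)\ge w$, so again $x_i=0$.

**Claim 2.** *For $w\in W$, the entries of $A_{V,w}$ lie in $\mathbb K_w^*$.*

We use induction on $w$. Take an automorphism of $\overline{\mathbb F}$ that fixes $\mathbb K_w^*$ pointwise, and denote images by primes. Then
$$\delta:=A'-A=A\big((\Lambda^+)'-\Lambda^+\big)A'.$$
By the induction hypothesis and (A.1), Claim 1 applies. Both $S_E$ and $s_w$ are fixed, so $0=s_w'-s_w=S_E\delta_{E,w}=Sx$. Condition 1 forces $x=0$, and thus $\delta_{V,w}=Ax=0$.

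**Claim 3.** *For $w\in W$, let $U_w=U(s_w/\mathbb K_{w-1})$ and $U_w^*=U(s_w/\mathbb K^*_{w-1})\subseteq U_w$. Let $d_t=\operatorname{trdeg}(\mathbb K_t^*/\mathbb K_t)$. Then*

*(a) $U_w^*\subseteq\operatorname{span}\{s_i:i\in P(w)\}$;*

*(b) $s_h\in U_w$ for every parent $h\in H$ of $w$;*

*(c) $\dim U_w-\dim U_w^*=d_{w-1}-d_w$.*

For (a), let $\partial$ be a derivation that vanishes on $\mathbb K_{w-1}^*$. By Claim 2 and (A.1), Claim 1 applies to $\delta=\partial A=A(\partial\Lambda^+)A$. Hence $\partial s_w=Sx$ with $x$ supported on $P(w)$.

For (b), differentiate with respect to the original indeterminate $\lambda_{hw}$. This derivation annihilates all observed covariances between nodes before $w$. It sends $s_w$ to the original vector $\Gamma_{Y,h}$, which is a nonzero multiple of $s_h$.

For (c), compute $\operatorname{trdeg}(\mathbb K_w^*/\mathbb K_{w-1})$ once through $\mathbb K_w$ and once through $\mathbb K_{w-1}^*$. This gives $\dim U_w+d_w=d_{w-1}+\dim U_w^*$.

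**Claim 4.** *For $h\in H$, the entries of $s_h$ lie in $\mathbb K$.*

The sequence $d_t$ does not change at latent nodes, and it is nonincreasing by Claim 3(c). Let $(t,t']$ be one of the intervals in Condition 3. Let $W_h$ be the set of observed children of $h$ in this interval, and put $Z_h=\bigcap_{w\in W_h}U_w$.

We first show that $\bigcap_{w\in W_h}U_w^*\subseteq\mathbb Fs_h$. Let $w_0$ be as in Definition 3.2. By Claim 3(a), a vector in this intersection has the form $\sum_{i\in P(w_0)}c_is_i$. For each $i\ne h$, it also lies in the span of the columns indexed by a set $P(w)$ such that $i\notin P(w)$ and $P(w_0)\cup P(w)$ is instrumented. Hence $c_i=0$.

The kernel of the natural map $Z_h\to\bigoplus_{w\in W_h}U_w/U_w^*$ therefore has dimension at most one. By Claim 3(c),
$$\dim Z_h-1\le\sum_{w\in W_h}(d_{w-1}-d_w).\tag{A.3}$$
By Section 2.3, the space $Z_h$ is defined by linear equations over $\mathbb K_{t'}$. It contains $s_h$ by Claim 3(b). Since one coordinate of $s_h$ equals $1$, the vector $s_h$ lies in an affine space of dimension $\dim Z_h-1$ that is defined over $\mathbb K_{t'}$. Adjoining $s_h$ thus raises the transcendence degree by at most $\dim Z_h-1$.

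Each $w$ belongs to at most $\Delta$ of the sets $W_h$. Summing (A.3) over $h\in H$ gives $d_{t'}\le\Delta(d_t-d_{t'})$, that is,
$$d_{t'}\le\frac{\Delta}{\Delta+1}\,d_t\le e^{-1/(\Delta+1)}d_t.$$
Initially, $d_m\le|H||Y|<m^2$. After at least $2(\Delta+1)\log m$ intervals, the integer $d_t$ is therefore zero. On the last interval, (A.3) shows that the affine space containing $s_h$ is a single point. So $s_h$ is the unique solution of a linear system over $\mathbb K$, which proves the claim.

**Claim 5.** *The entries of $\Lambda_{E,E}$ lie in $\mathbb K$.*

By Claim 4, the entries of $S_E$ lie in $\mathbb K$. We treat the columns $v=m,m-1,\dots,1$ in this order. The structural equation for $X_v$ gives
$$s_v=\sum_{u\in\operatorname{pa}(v)}\lambda_{uv}s_u+\phi_v\,T_{v,Y}^\top.\tag{A.4}$$
The vector $T_{v,Y}$ involves only edges with head in $(v,m]$, so its entries lie in $\mathbb K$ by induction.

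If $\operatorname{pa}(v)\cup\{v\}$ is instrumented, then the vectors on the right of (A.4) span a space of dimension $|\operatorname{pa}(v)|+1$ and are linearly independent. Otherwise, we restrict (A.4) to the rows $Y\cap[1,v)$. There the last term vanishes, and the vectors $s_u$ are independent by Condition 2. In both cases, the coefficients $\lambda_{uv}$ are uniquely determined by a linear system over $\mathbb K$.

To finish, note that $A_{V,W}$ has entries in $\mathbb K$ by Claims 2 and 4, and that $T_{E,E}$ has entries in $\mathbb K$ by Claim 5. Splitting each path at its last early node gives $T_{E,W}=T_{E,E}A_{E,W}$. The late rows of $T$ agree with those of $A$ and vanish on $Y$. Hence all entries of $T_{V,\mathcal O}$ lie in $\mathbb K$, and so do those of $\overline\Lambda=I-(T_{\mathcal O,\mathcal O})^{-1}$. ∎

## Appendix B. Other Proofs

*Proof of Lemma 4.2.* (a) Let $\mathcal I$ be an interval of length $r\ge b$, and let $B'$ be a set of $s$ nodes after $\mathcal I$, where $1\le s\le1/p$. The number of latent nodes in $\mathcal I$ with a child in $B'$ is binomial with mean at least $\alpha rps/2$. It is below $\alpha rps/4$ with probability at most $e^{-\alpha\ell s/16}$. There are at most $n^{s+2}$ choices of $(\mathcal I,B')$, so w.o.p. this happens for none of them. For a larger set $B'$, we pass to a subset of size $\lfloor1/p\rfloor$. In all cases, the number is at least $\min\{3|B'|,2\gamma r\}$.

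Now let $B_0=B$. For $j=1,\dots,\ell$, let $B_j$ be the set of latent nodes in $(t-jr,\,t-(j-1)r]\setminus Q$ with a child in $B_{j-1}$. By induction, $|B_j|\ge\min\{2^j|B|,\gamma r\}\ge|Q|$. Since $2^\ell\ge n$, we get $|B_\ell|\ge\gamma r$.

(b) Apply (a) with $B=\{v\}$, $Q=\emptyset$, $r=b$ and $t=v-1$. At least $\gamma b$ latent nodes after $u$ reach $v$ along latent nodes. The set of these nodes does not depend on the edges leaving $u$. So $u$ has a child in it, except with probability $e^{-\gamma\ell}$.

(c) The probability of failure is at most $n^{2k}e^{-pk^2}$, and $pk\ge\ell^2$. ∎

*Proof of Lemma 4.3.* By Lemma 4.2(b), every node $j\le w-2k$ has an observed descendant in $[w-k,w)$. So $F(w)\subseteq(w-2k,w]$.

Reveal the edges leaving $w-1,w-2,\dots,w-2k+1$ in this order. Among $w$ and the nodes treated so far, let $N$ count those with $f=w$, and let $M$ count those with $f<w$. An observed node increases $M$. A latent node increases $N$ with probability at most $pN(1-p)^M$. It increases $M$ with probability $1-(1-p)^M\ge pM(1-p)^M$.

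Write $x^{(\ell)}=x(x+1)\cdots(x+\ell-1)$. Increasing $N$ multiplies $N^{(\ell)}$ by $1+\ell/N$, so each step multiplies its expectation by at most $1+p\ell$. After $\lfloor1/p\rfloor$ steps, we thus have $\mathbb E N^{(\ell)}\le(e\ell)^\ell$. At that time, $M\ge\beta/(4p)$.

From then on, consider the ratio $R=N^{(\ell)}/(N+M)^{(\ell)}$, as for a Pólya urn. Increasing $N$ or $M$ multiplies $R$ by
$$1+\frac{\ell M}{N(N+M+\ell)}\qquad\text{or}\qquad1-\frac{\ell}{N+M+\ell},$$
respectively. By the probability bounds above, $R$ is a supermartingale. At the end of the process, $\mathbb ER\le(4e\ell p/\beta)^\ell$ and $R\ge(N/(3k))^\ell$. By Markov's inequality, $N\le12e^2\ell pk/\beta\le\nu$ except with probability $e^{-\ell}$. ∎

*Proof of Lemma 4.4.* W.o.p., every node has $O(\ell^2)$ children in any interval of length $k$. The expected number of paths with $r$ nodes inside such an interval is at most $p^{-1}(epk/r)^r$. So w.o.p. all these paths have fewer than $20\ell^2$ nodes.

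Reveal the edges leaving $i$ and those leaving $(t-k,n]$. Choose a maximum system of vertex-disjoint paths from $\operatorname{ch}(i)\cap(t-k,n]$ to $\mathcal O\cap[1,t)$. We will extend it by one path from each child $a\le t-k$ of $i$. The corresponding rows then raise the rank by their number, which proves the lemma.

Treat these children in decreasing order, so that all paths chosen before $a$ lie in $(a,n]$. If $a$ is observed, take the trivial path. Otherwise, reveal the edges leaving $(a,n]$. Let $Q$ be the set of nodes in $(a,a+k)$ that lie on the paths chosen so far. Only paths that start in $\operatorname{ch}(i)\cap(a,a+k)$ contribute, so $|Q|=O(\ell^4)$.

Let $B$ be the set of observed nodes in $(a+\ell b,\,a+(\ell+1)b]\setminus Q$. By (4.1), we have $|Q|\le\min\{|B|,\gamma b\}$. By Lemma 4.2(a), at least $\gamma b$ nodes in $(a,a+\ell b]$ start a path to $B$ that avoids $Q$. The edges leaving $a$ are still unrevealed. So, except with probability $e^{-\gamma\ell}$, one of these nodes is a child of $a$. This gives the required path, which ends before $a+k\le t$. ∎

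*Proof of Lemma 5.1.* Fix generic real parameters, and let $r=|\mathcal O'\setminus N|$. For $h\in N\cap\mathcal L$, repeatedly substitute the equations of the latent variables. This expresses $X_h$ as a linear combination of $X_{\mathcal O'}$ plus a linear combination $\xi_h$ of latent errors. The matrix $\operatorname{Cov}(X_{\mathcal O'},\xi_{N\cap\mathcal L})$ has generic rank greater than $r$, as one sees by setting all coefficients outside the given disjoint edges to zero.

Consider the vectors $c\in\mathbb R^N$ for which $\zeta=\sum_{u\in N}c_uX_u$ is uncorrelated with $X_{\mathcal O'}$. The columns of $\Sigma_{\mathcal O',N\cap\mathcal O}$ span a space of codimension $r$. So the restrictions $c_{N\cap\mathcal L}$ of such vectors form a space of codimension at most $r$. We can therefore choose $c$ such that $\xi=\sum_{h\in N\cap\mathcal L}c_h\xi_h$ is correlated with $X_{\mathcal O'}$. Then $\zeta=a^\top X_{\mathcal O'}+\xi$ with $a\ne0$.

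For each $u\in N$, pick a child $j\in f^{-1}(v)$ and add $\tau c_u/T_{jv}$ to $\lambda_{uj}$. No node of $N\cup\mathcal O'$ is a descendant of $f^{-1}(v)$, so the variables at these nodes do not change. The variable $X_v$ becomes $X_v+\tau\zeta$. Thus $\overline\Lambda_{\mathcal O',v}$ changes by $\tau a$, while $\sigma_{vv}$ is the only entry of $\Sigma$ that can change. For all small $\tau$, we restore this entry by adjusting $\phi_v>0$. ∎

## References

Aharon, M., Elad, M., and Bruckstein, A. M. (2006). On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.* 416.

Ankan, A., Wortel, I., Bollen, K. A., and Textor, J. (2023). Combining graphical and algebraic approaches for parameter identification in latent variable structural equation models. arXiv:2302.13220.

Barber, R. F., Drton, M., Sturma, N., and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. *Ann. Statist.* 50.

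Bollen, K. A. (1996). An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika* 61.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.

Dong, X., Ng, I., Huang, B., Sun, Y., Jin, S., Legaspi, R., Spirtes, P., and Zhang, K. (2024). On the parameter identifiability of partially observed linear causal models. arXiv:2407.16975.

Erdős, P. and Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Foygel, R., Draisma, J., and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40.

Hendrickx, J. M., Gevers, M., and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automat. Control* 64.

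Hochsprung, T., Sturma, N., Runge, J., Drton, M., and Gerhardus, A. (2026). Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Internat. J. Approx. Reason.* 49.

Lang, S. (2002). *Algebra*, revised third edition. Springer.

Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.
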